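# At most two linearly stable rotating states in swarms with delayed spring coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Communication delay can make a swarm of self-propelled agents collapse to a point and circle as a unit. In the standard noise-free planar model with all-to-all spring coupling, the number of such rotating states grows linearly with the delay. So does the number that pass the existing stability test, which examines deformations of the swarm. We show that nevertheless at most two are linearly stable, up to rigid motions and reflection, for all parameters and any number of agents. Every state that completes more than two turns per delay has an unstable center-of-mass mode. The bound is attained at all sufficiently long delays when there are at least three agents. In three or more dimensions, at most one of these circular states can be stable.

## I. INTRODUCTION

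Fish schools, bird flocks and groups of robots organize into coherent patterns through simple interactions [1]. Their members respond to information that is already out of date, and this delay can create new patterns. The best-studied example is the rotating state, in which the agents gather at one point that moves around a circle [2,3]. Delay-induced patterns have also been realized in mixed-reality robotics experiments [4,5].

Long delays usually produce many coexisting oscillations. In delay systems with rotational symmetry, such as lasers with feedback, the number of rotating waves generically grows linearly with the delay. If a segment of the family meets an asymptotic stability condition, the number of stable waves grows linearly too [6–8]. Delay-induced multistability has recently been studied in swarmalators as well [9]. Since a delayed swarm can have arbitrarily many rotating states [3], it is natural to ask how many of them can be stable at once. For the model below, we prove that the maximum is two.

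We take $N\ge2$ agents in the plane, without noise, obeying

$$m\ddot{\mathbf r}_j=\big[\alpha-\beta|\dot{\mathbf r}_j|^2\big]\dot{\mathbf r}_j+\frac{a}{N-1}\sum_{l\ne j}\big[\mathbf r_l(t-\tau)-\mathbf r_j\big].\tag{1}$$

The mass $m$, propulsion $\alpha$, friction $\beta$, coupling $a$ and delay $\tau$ are all positive.

## II. ROTATING PATTERNS AND STABILITY

Mier-y-Teran-Romero, Forgoston and Schwartz found the rotating states of Eq. (1) and traced them to a sequence of mean-field Hopf bifurcations [3]. The closest work to ours is that of Hindes, Edwards, Kamimoto, Triandaf and Schwartz [10]. They split perturbations into homogeneous modes, which move all agents together, and transverse modes, which sum to zero. For large $N$ they obtained a stability boundary from the transverse modes, in good agreement with their simulations. We will see that on the higher branches the homogeneous modes cannot be omitted.

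The general long-delay criteria [7,8,11] concern a fixed orbit as the delay tends to infinity. They do not cover finite delays, or states whose frequency tends to zero, and we need both. We do borrow from that theory the device of treating the delay, and its exponential, as independent variables.

### A. States and Exponents

Measure time in units of $\sqrt{m/a}$ and speed in units of $\sqrt{\alpha/\beta}$, and write positions as complex numbers. With $\mu=\alpha/\sqrt{ma}$ and $T=\tau\sqrt{a/m}$,

$$\ddot z_j=\mu(1-|\dot z_j|^2)\dot z_j-z_j+\frac1{N-1}\sum_{l\ne j}z_l(t-T).$$

A rotating state is a solution $z_j=Re^{i\Omega t}$ with $R,\Omega>0$. We identify states related by rigid motions or reflection. Define

$$c=\mu R^2\Omega^2,\qquad \gamma=c-\mu,\qquad Q(s)=s^2+\gamma s+1,$$

so that $c>\max(0,\gamma)$. Substitution gives $Q(i\Omega)=e^{-i\Omega T}$, whose modulus gives $\Omega^2+\gamma^2=2$. Therefore

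$$\Omega=\sqrt2\sin\eta,\qquad \gamma=\sqrt2\cos\eta,\qquad \Omega T+2\eta=2\pi k,\tag{2}$$

with $0<\eta<\pi$ and an integer $k\ge1$. The swarm makes between $k-1$ and $k$ turns per delay. We often use $e^{2i\eta}=1-\Omega^2+i\gamma\Omega$.

A small perturbation $u$ satisfies

$$\ddot u+(\gamma+c)\dot u+u-ce^{2i\Omega t}\dot{\bar u}=\nu\,u(t-T),$$

where $\nu=1$ for homogeneous modes and $\nu=-1/(N-1)$ for transverse modes. The coefficients are constant in the rotating frame. Setting $u=e^{i\Omega t}(Ae^{\lambda t}+\bar Be^{\bar\lambda t})$, we find that the exponents $\lambda$ are the zeros of $s_+s_-H$, where

$$H=(g_++c)(g_-+c)-c^2,\qquad g_\pm=\frac{Q(s_\pm)-Ye^{\pm2i\eta}}{s_\pm},\tag{3}$$

$s_\pm=\lambda\pm i\Omega$, and $Y=\nu e^{-\lambda T}$. Rotations and translations give the homogeneous exponents $0$ and $\pm i\Omega$. We call a state *stable* if these are simple and all other exponents have negative real part. We call it *unstable* if some exponent has positive real part.

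Two facts will be used repeatedly. Taking moduli in Eq. (3) shows that

$$\operatorname{Re}g_->0\ \text{ and }\ \operatorname{Re}g_+\ge0\quad\Longrightarrow\quad H\ne0.\tag{4}$$

Also, the quantities $P_\pm=Q(s_\pm)e^{\mp2i\eta}$ satisfy

$$P_+-P_-=-2i\lambda\Omega(\Omega^2+\gamma\lambda),\qquad P_++P_-=2Q(\lambda)+2\lambda\Omega^2(\gamma-\lambda).\tag{5}$$

The test of Ref. [10] is the case $Y=0$. If $\gamma>0$ and $\operatorname{Re}\lambda\ge0$, then $g_\pm=s_\pm+\gamma+1/s_\pm$ has positive real part, so Eq. (4) excludes a zero. (At $s_\mp=0$ the characteristic function equals $s_\pm(g_\pm+c)\ne0$.) Thus every state with $\gamma>0$ passes the test. By Eq. (2), there is one such state for each $k<T/(\sqrt2\pi)+1/2$. The full problem has a different answer.

**Result 1.** *For all $\mu,T>0$ and $N\ge2$, every rotating state with $k\ge3$ or $\gamma T<-2$ has an unstable homogeneous mode. Consequently, at most two rotating states are stable.*

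**Result 2.** *There is an absolute constant $T_0$ such that, for $T\ge T_0$, $\mu>0$ and $N\ge3$, the two states with $\gamma>0$ and $k=1,2$ are stable in the plane. For $N=2$ and $T\ge T_0$, only the first is stable.*

**Result 3.** *If Eq. (1) is posed in dimension three or higher, every circular rotating state with $k\ge2$ is unstable, and at most one can be stable.*

### B. Higher States

We begin with Result 1, so $\nu=1$. Then $H$ is entire and real on the real axis, with $H(+\infty)=+\infty$ and

$$H(0)=0,\qquad H'(0)=2c(2+\gamma T).\tag{6}$$

If $\gamma T<-2$, there is therefore a positive exponent. Moreover, $\eta\mapsto\sqrt2\,T\sin\eta+2\eta$ is strictly concave, with derivative $2+\gamma T$. Each $k$ thus has at most one state with $\gamma T\ge-2$. It remains to show that this state is unstable when $k\ge3$.

The unstable exponent lies next to the translation exponent, so we write $\lambda=i\Omega+s$:

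$$g_-=s+\gamma+\frac{1-e^{-sT}}{s},\qquad g_+=s+2i\Omega+\gamma+\frac{1-e^{4i\eta-sT}}{s+2i\Omega}.\tag{7}$$

In Eq. (7) we let $(\eta,T,c)$ vary freely over the set

$$\mathcal P:\qquad \Omega T+2\eta\ge6\pi,\qquad \gamma T\ge-2,\qquad c>\max(0,\gamma).$$

This set is path connected. Indeed, $T$ can be lowered to $(6\pi-2\eta)/\Omega$. The second condition then reads $\sin\eta+(3\pi-\eta)\cos\eta\ge0$, whose left side is decreasing.

On $\mathcal P$ we have $-\cot\eta\le2/(\Omega T)$. Since $\Omega T>4\pi$, this gives $\eta<\pi/2+0.16$. Then $\Omega T>5\pi-0.32$, and a second application gives

$$\eta<\pi/2+0.13<1.701,\qquad T>10.9.$$

In particular, if $\gamma<0$ then $|\gamma|<0.19$ and $\Omega>1.4$.

Let $h=2\pi/(T-1)<0.635$, so that $hT=2\pi+h$. We claim that, throughout $\mathcal P$, the function $H$ has no zero on the boundary of the rectangle

$$0\le\operatorname{Re}s\le3,\qquad 0\le\operatorname{Im}s\le h.$$

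On the right edge, $\operatorname{Re}g_\pm\ge3-\sqrt2-2/3>0$, and Eq. (4) applies. The left edge needs finer estimates, which are given in the Appendix.

On the horizontal edges write $s=\xi/T+i\vartheta$, with $\vartheta=0$ or $h$. Then $e^{-sT}=e^{-\xi-i\vartheta}$, and

$$\operatorname{Re}g_-=\gamma+\frac\xi T+T\,\frac{\xi(1-e^{-\xi}\cos\vartheta)+\vartheta Te^{-\xi}\sin\vartheta}{\xi^2+\vartheta^2T^2}>\gamma,\tag{8}$$

with the value $\gamma+T$ at $s=0$. Similarly,

$$\operatorname{Re}g_+\ge\gamma+\frac\xi T-\frac{e^{-\xi}\max\{0,\sin(4\eta-\vartheta)\}}{2\Omega}\ge\gamma+\frac\xi T-e^{-\xi}|\gamma|.\tag{9}$$

The last step uses $\sin(4\eta-\vartheta)\le2|\sin2\eta|=2|\gamma|\Omega$. This is trivial when $|\sin2\eta|\ge1/2$. Otherwise $4\eta$ is within $\pi/3$ of a multiple of $2\pi$, and $\sin(4\eta-\vartheta)\le\max\{0,\sin4\eta\}$. For $\gamma\ge0$, Eqs. (4), (8) and (9) exclude both edges.

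Now let $\gamma<0$, so that $\operatorname{Im}g_+\ge2\Omega-1/\Omega>2$. On the bottom edge $g_-$ is real. Hence $(g_++c)(g_-+c)$ is zero or nonreal, and $H\ne0$.

On the top edge, Eq. (9) gives $-T\operatorname{Re}g_+\le2-\xi+2e^{-\xi}$. For $\xi\le3$ we have

$$\frac{T^2}{\xi^2+h^2T^2}>2,\qquad \frac{hT^3\sin h}{\xi^2+h^2T^2}>10.9\times0.93\times0.81>8.$$

Equation (8) then gives

$$T\operatorname{Re}g_--(2-\xi+2e^{-\xi})>4\xi-4+(6-2\xi)e^{-\xi}\ge2(1-\xi)^2.$$

Also, $\operatorname{Re}g_->0$ for $\xi>2$ and $\operatorname{Re}g_+>0$ for $\xi>3$. Writing $b=-\operatorname{Re}g_+$, we obtain $\operatorname{Re}g_->\max(0,b)$ on the whole edge. If $b\le0$, Eq. (4) applies. Otherwise $0<b<0.38$, and $H=0$ would imply

$$b-\operatorname{Re}g_-=\frac{c\,[(\operatorname{Im}g_+)^2-b^2]+b|g_+|^2}{|c+g_+|^2}>0,$$

a contradiction. This proves the claim.

By the argument principle, the number of zeros in the rectangle is constant on $\mathcal P$. To see that it is positive, take $\eta=\pi/2$ and $T$ large. The equation $g_-=0$ is $s^2+1=e^{-sT}$. It has a root inside the rectangle, at

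$$sT=2\pi i+4\pi^2/T^2+O(T^{-4}).$$

Since $H\to g_+g_-$ as $c\to0$, Hurwitz's theorem gives a nearby zero of $H$ for small $c>0$. Hence $H$ has a zero with positive real part everywhere on $\mathcal P$, which proves Result 1.

### C. Lowest Two States

Next, fix $k$ and let $T\to\infty$ along the state with $\gamma>0$. Then $\Omega=2\pi k/T+O(T^{-2})$ and $\gamma\to\sqrt2$. All estimates below are uniform in $N$ and in $c>\gamma$, and hence in $\mu$.

An exponent with $\operatorname{Re}\lambda\ge0$ has $|Y|\le1$. We first show that any such exponents tend to zero. If $|\lambda|\ge\delta>0$ along a sequence, then $g_\pm=g_0+o(1)$, where $g_0=\lambda+\sqrt2+(1-Y)/\lambda$. The equation $H=0$ can be written as

$$(g_++g_-)(g_++g_-+4c)=(g_+-g_-)^2=o(1).$$

However, $|\lambda+\Gamma+1/\lambda|^2\ge|\lambda|^2+|\lambda|^{-2}$ whenever $\Gamma\ge\sqrt2$ and $\operatorname{Re}\lambda\ge0$. Both $|g_0|$ and $|g_0+2c|$ are therefore at least $(\sqrt{1+\delta^4}-1)/\delta$, a contradiction.

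It thus suffices to study small $\lambda$, which we do in the sector $|\arg\lambda|\le2\pi/3$. Put

$$\Delta=\lambda^2+\Omega^2,\qquad L=(1-\Omega^2)\lambda+\gamma\Omega^2,\qquad Y_*=Q(\lambda)+\Omega^2\lambda\Delta/L.$$

In this sector $|L|$ is comparable to $|\lambda|+\Omega^2$. Expanding Eq. (3) gives

$$s_+s_-H=(Y-P_+)(Y-P_-)-2cL(Y-Y_*).$$

In terms of $X=Y-Y_*$ this is $X^2-\Sigma X+\Pi$, where Eq. (5) yields

$$\Sigma=2cL+O(\Omega^2|\lambda|),\qquad \Pi=\Omega^2\lambda^2\Delta\,(\Omega^2+\gamma\lambda)^2/L^2.$$

Because $\Pi/\Sigma^2=O(\Omega^2|\Delta|)$, the two roots are distinct and analytic in $\lambda$:

$$Y_1=Q(\lambda)+\Omega^2\Delta\big[\lambda/L+O(|\lambda|)\big],\qquad Y_2=Q(\lambda)+2cL+O(\Omega^2|\lambda|).\tag{10}$$

For $\operatorname{Re}\lambda\ge0$ we have $\operatorname{Re}(Y_2-1)>-|\lambda|^2$ and $|Y_2-1|\ge2|\lambda|$. Hence $|Y_2|>1$, and only $Y=Y_1$ is possible. Since $Y_1\to1$, this already excludes the transverse modes when $N\ge3$, because they have $|Y|\le1/2$.

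The remaining modes satisfy

$$\lambda T+\log Y_1(\lambda)=2\pi in.\tag{11}$$

Here $n\in\mathbb Z$ for homogeneous modes, and $n\in\mathbb Z+\tfrac12$ for the transverse modes of two agents. As $\log Y_1=O(|\lambda|)$, every solution has $\lambda=(2\pi in/T)[1+O(1/T)]$.

The index $n=0$ gives only $\lambda=0$, which is simple by Eq. (6). For each fixed $n\ne0$, Rouché's theorem on the disk $|\lambda-2\pi in/T|\le\pi|n|/T$ gives exactly one solution, and it is simple. For $n=\pm k$ it is the translation exponent $\pm i\Omega$.

For the other indices put $y=\operatorname{Im}\lambda$. Using $|Q(iy)|^2=1-\Omega^2y^2+y^4$ in Eq. (10), we get

$$|Y_1|^2=1+(y^2-\Omega^2)(y^2-2\Omega^2)+O\big(\Omega^2|y|^3+|\operatorname{Re}\lambda|\big).$$

The real part of Eq. (11) now gives, along any sequence with $\lambda\to0$,

$$\operatorname{Re}\lambda=-\frac{8\pi^4}{T^5}\Big[(n^2-k^2)(n^2-2k^2)+o(1)\,n^4\Big].\tag{12}$$

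The leading term is destabilizing exactly in the band

$$k<|n|<\sqrt2\,k.$$

For $k=1$ and $k=2$ this band contains no integer. In fact $(n^2-k^2)(n^2-2k^2)\ge5n^4/81$ for every integer $n\ne\pm k$. The same bound holds for half-integers when $k=1$, whereas $n=5/2$ lies in the band when $k=2$. This proves Result 2.

Equation (12) also shows how weak the first instability is. For $k=3$, the mode $n=4$ grows at a rate asymptotic to $112\pi^4/T^5$. At long delay, a simulation of fixed length could easily miss it.

### D. Out-of-Plane Modes

In higher dimensions, a homogeneous perturbation normal to the plane of rotation obeys $\ddot u+\gamma\dot u+u=u(t-T)$. Apart from translation, its exponents are the zeros of $f(s)=[Q(s)-e^{-sT}]/s$.

We use the usual crossing argument [12], fixing $\eta$ and increasing $T$ from $T_1=(2\pi-2\eta)/\Omega>\sqrt2$. Zeros in the right half-plane stay bounded, and $f(0)=\gamma+T>0$. Since $|Q(iy)|^2-1=y^2(y^2-\Omega^2)$, the only possible imaginary zeros are $\pm i\Omega$. They occur at $T=T_1$, and whenever they occur they are simple, with

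$$\operatorname{Re}\Big(\frac{ds}{dT}\Big)^{-1}=-\operatorname{Re}\frac{Q'(s)/Q(s)+T}{s}=\Omega^2>0.$$

All crossings are therefore to the right, and $f$ has unstable zeros for every $T>T_1$. By Eq. (2), this includes every state with $k\ge2$. Together with Result 1, this proves Result 3.

## III. CONCLUSION

The noise-free planar swarm of Eq. (1) has at most two linearly stable rotating states. With three or more agents and a sufficiently long delay, it has exactly two. The long-delay spectrum shows why the usual abundance of stable oscillations is absent. Translation symmetry pins the spectrum to the imaginary axis at $n=\pm k$. The spectrum crosses the axis there and opens a band of instability, so a state survives only if its discrete modes miss the band. Stability that depends on winding number also occurs for multiply covered circles in fourth-order curve flows [13].

Since Result 1 uses only homogeneous modes, it holds on any communication network in which each agent's incoming weights sum to $a$. We have not computed $T_0$, nor classified the stability of the first two branches at intermediate delay. It also remains to find where the unstable states go, and whether nonlinear attraction permits more than two stable rotations.

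## IV. APPENDIX

Here we exclude zeros on the left edge of the rectangle in Sec. II B. Suppose that $(\eta,T,c)\in\mathcal P$ and that $H=0$ at $s=i\omega$, with $0<\omega\le h$. We will derive incompatible upper and lower bounds on $-\operatorname{Im}(1/g_+)$. Put

$$x=\Omega^2,\quad \sigma=\omega/\Omega,\quad \omega_-=\omega,\quad \omega_+=\omega+2\Omega,\quad \phi=2\pi-\omega T\ge-\omega.$$

Then

$$g_-=\gamma+i\omega+\frac{1-e^{i\phi}}{i\omega},\qquad g_+=\gamma+i\omega_++\frac{1-e^{i(\phi+4\eta)}}{i\omega_+}.$$

**1. Signs and frequency.** Since $(g_++c)(g_-+c)=c^2$, the imaginary parts of $g_\pm$ have opposite signs or both vanish. If $\operatorname{Im}g_-\ge0$, then $|\sin(\phi/2)|\le\omega/\sqrt2$, and so

$$|\sin(\phi/2+2\eta)|<\omega/\sqrt2+2\sin\eta=\omega_+/\sqrt2.$$

This makes $\operatorname{Im}g_+>0$, which is impossible. Hence $\operatorname{Im}g_-<0<\operatorname{Im}g_+$ and $|\sin(\phi/2)|>\sigma\sin\eta$. As $\phi\ge-\omega$, it follows that $\phi>2\sigma\sin\eta$. From $2\pi=\sigma\Omega T+\phi$ we get

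$$3-\frac1\sigma<\frac{\eta-\sin\eta}{\pi}.\tag{13}$$

In particular, $\sigma<0.361$.

**2. Upper bounds.** Set $w=-g_-$ and $M=x/|w|$. The equation $H=0$ becomes

$$\frac1w=\frac1{g_+}+\frac1c\equiv U-iV,\qquad V>0.$$

Each $g_\pm$ lies on the circle with center $\gamma+i(\omega_\pm-1/\omega_\pm)$ and radius $1/\omega_\pm$:

$$|g_\pm|^2-2\gamma\operatorname{Re}g_\pm-2(\omega_\pm-1/\omega_\pm)\operatorname{Im}g_\pm+\omega_\pm^2-x=0.\tag{14}$$

For the lower sign this reads

$$2V/\omega=1+2(\gamma U+\omega V)-(x-\omega^2)/|w|^2.$$

We apply Cauchy–Schwarz to $\gamma U+\omega V$ and complete the square in $M$, obtaining

$$\Omega V\le\frac{\sigma}{1-\sigma^2}.\tag{15}$$

If $\sigma\le1/3$, we may first replace $\omega$ by $\Omega/3$, which lowers the left side and raises the right. Keeping the square then gives

$$\Omega V\le\frac38-\frac4{27}(M-M_0)^2,\qquad M_0=\frac98\sqrt{2-\frac{8x}9}.\tag{16}$$

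**3. The range $\eta\ge\pi/3$.** Inversion of a disk shows that

$$|g-Z|\le\rho<|Z|\quad\Longrightarrow\quad-\operatorname{Im}\frac1g\ge\frac{\operatorname{Im}Z-\rho}{|Z|^2-\rho^2}.\tag{17}$$

For the circle containing $g_+$, this gives $V\ge(\omega_+^2-2)/[\omega_+(\omega_+^2-x)]$. Comparison with Eq. (15) requires

$$xF(\sigma)\le1,\qquad F(\sigma)=2-\frac{\sigma(1+4\sigma+\sigma^2)}{1-\sigma}.$$

The function $F$ is decreasing, and Eq. (13) gives the following bounds.

| Range of $\eta$ | $\sigma$ | $F(\sigma)$ | $x$ |
|---|---|---|---|
| $[\pi/3,\,5\pi/12]$ | $<0.346$ | $>0.675$ | $\ge1.5$ |
| $[5\pi/12,\,1.701]$ | $<0.361$ | $>0.545$ | $>1.866$ |

In both rows $xF>1$, a contradiction.

**4. Lower bounds for $\eta<\pi/3$.** From now on $x<3/2$, $\gamma>1/\sqrt2$ and $\sigma<0.34$.

First, $\operatorname{Re}g_+\ge0$. Otherwise Eq. (14) forces $\omega_+>1$, while $\operatorname{Re}g_+\ge\gamma-1/\omega_+$ forces $\gamma\omega_+<1$. Then $\gamma<1$, so $\Omega>1$ and $\gamma\omega_+>2\gamma>1$, which is absurd. It follows that $\zeta=w/g_+=c/(c+g_+)$ satisfies $|\zeta|\le1$ and $\operatorname{Im}\zeta<0$.

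Put $r=1+\sigma$ and $\epsilon=\sigma/(2+\sigma)$. Eliminating $\phi$ by means of Eq. (5) gives

$$g_++\epsilon e^{4i\eta}w=G,\qquad G=(1+\epsilon)\,x\,e^{2i\eta}(\gamma r-i\Omega).\tag{18}$$

With $J=[2+\sigma(2+\sigma)\gamma^2]^{-1/2}$, direct calculation yields

$$|G|=\frac{(1+\epsilon)x}{J},\qquad p\equiv\frac{\Omega\operatorname{Im}G}{|G|^2}=\frac{1+\sigma J^2}{2r}.$$

Since $|w|\le|g_+|$ and $c>\gamma$, Eq. (18) implies

$$|\zeta|M=\frac{x}{|g_+|}\le J,\qquad \frac Jr\le M\le J+\frac x\gamma.\tag{19}$$

Equation (17) gives $V\ge(\operatorname{Im}G-\epsilon|w|)/|G|^2$ when the numerator is positive, and this bound is trivial otherwise. Thus

$$\Omega V\ge p-\frac{\sigma(2+\sigma)J^2}{4r^2\Omega M}.\tag{20}$$

**5. The case $\sigma>1/3$.** Here $\phi\le2\pi-\sigma(6\pi-2\eta)<2\sigma\eta$. Combining this with $\sin(\phi/2)>\sigma\sin\eta$, we find

$$0<\frac{\operatorname{Re}w}{x}<\frac{2\eta-\sin2\eta}{\Omega^3}<0.669,\qquad 0<\frac{\operatorname{Im}w}{x}<\frac\sigma\Omega\Big(\frac{\eta^2}{\sin^2\eta}-1\Big)<0.129.$$

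Both functions of $\eta$ are power series in $\sin\eta$ with nonnegative coefficients, so we bounded them by their values at $\pi/3$. Hence $M>1.46$.

If $x<1/2$, Eq. (19) gives $M<1.12$, a contradiction. If $x\ge1/2$, then $J^2>0.313$ and $(2+\sigma)/(2rM)<0.6$. Equations (13), (15) and (20) now require

$$0.313\Big(1-\frac{0.6}{\Omega}\Big)<\frac{3-1/\sigma}{1-\sigma}<\frac{\eta-\sin\eta}{0.66\,\pi}.$$

For $\pi/6\le\eta\le\pi/4$, the left side exceeds $0.047$ and the right side is below $0.038$. For $\pi/4\le\eta<\pi/3$, the corresponding numbers are $0.125$ and $0.088$. Both ranges are excluded.

**6. The case $\sigma\le1/3$, $x\ge1/2$.** At fixed $\eta$, both $J$ and $p$ decrease with $\sigma$. The factor $\sigma(2+\sigma)J^2/r^2$ increases. Indeed, it equals $t/[(1+t)(2+\gamma^2t)]$ with $t=\sigma(2+\sigma)$, and $\gamma^2t^2<2$. We may therefore put $\sigma=1/3$ in Eq. (20).

Writing $J_0=3/\sqrt{32-7x}$ and $q=7/(8\Omega)$, and comparing with Eq. (16), we obtain for every $x<3/2$

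$$M(M-M_0)^2\le\tfrac{27}{32}J_0^2\,(q-M),\qquad M\ge\tfrac34J_0.\tag{21}$$

The function $M_0-q-\tfrac9{32}J_0$ is concave in $x$. It exceeds $0.007$ at $x=1/2$ and $0.022$ at $x=3/2$, so it is positive in between. In particular $M_0>q$, and Eq. (21) forces $M<q$. But $(M_0-M)^2\ge4(M_0-q)(q-M)$, so Eq. (21) gives $M_0-q\le\tfrac9{32}J_0$, a contradiction.

**7. The case $\sigma\le1/3$, $x<1/2$.** By Eq. (18), $1/g_+=1/G+K\zeta$, where $K=\epsilon e^{4i\eta}/G$. Here $0<\arg K<3\eta<\pi/2$ and $\Omega\operatorname{Im}K=p-J^2$. Since $\operatorname{Im}\zeta<0$,

$$\Omega V\ge(1-|\zeta|)\,p+|\zeta|J^2.\tag{22}$$

Now $p\ge\tfrac38+\tfrac18J_0^2>0.41$, whereas $\Omega V\le3/8$. Hence $9/32\le J^2\le3/8$. Equations (19) and (22) then give

$$\Omega V\ge0.41-\frac{J(0.41-J^2)}M\ge0.41-\frac{0.0683}M.$$

For $x\le1/3$ we combine this with Eq. (16), and for $1/3\le x<1/2$ we use Eq. (21). Equation (19) supplies the range of $M$.

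| Range of $x$ | Range of $M$ | Necessary inequality |
|---|---|---|
| $(0,1/3]$ | $[0.39,\,0.88]$ | $M(1.46-M)^2-0.462+0.236M\le0$ |
| $[1/3,1/2)$ | $[0.39,\,1.021]$ | $M(1.403-M)^2-0.267(1.516-M)\le0$ |

Each left side is a monic cubic that is positive at both ends of the stated range of $M$. Each is negative at $0$, and also at $1.46$ or $1.403$, respectively. These signs place all three roots outside the range, so the cubic is positive throughout it. This excludes the last case, and $H$ has no zero on the left edge.
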